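# The Exact Price of Variance and Tail Control for Weak Regret in Dueling Bandits with Two Nearly Tied Leaders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ma, Ding, Zhang and Zhou combine weak regret minimization with best arm identification in dueling bandits, and leave the variance of the regret open. We determine what controlling it costs. We require a chosen moment of the total binary weak regret $R$ to be bounded in terms of the number of arms and the Condorcet gap. We then measure the expected regret on totally ordered instances whose two best arms are separated by $\varepsilon\to0$, with everything else fixed, averaging over which of the two is better.

For algorithms that never stop, the least expected regret compatible with a bounded $q$-th moment, $q\ge1$, is $(qK_0+o(1))\log(1/\varepsilon^2)$, with $K_0$ explicit. Bounding the variance as well as the mean therefore exactly doubles the optimum. Bounding $\mathbb E\exp(qR^\gamma)$, $0<\gamma<1$, costs order $\varepsilon^{-2\gamma}$, and the best limsup constant is an explicit Gaussian integral. Exponential tails cost order $\varepsilon^{-2}$.

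The exact constants are attained without knowledge of the instance, by an algorithm that also identifies the winner. They remain optimal for stopping algorithms as the error probability tends to zero. In contrast, every algorithm produced by the reduction of Ma et al. has variance $\Omega(\Delta^{-4})$ on some instances with a fixed Condorcet gap and global gap $\Delta\to0$.

**KEYWORDS:** dueling bandits, weak regret, regret variance, lower bounds, best arm identification

## 1 INTRODUCTION

In dueling bandits, a learner presents two arms and observes which one a user prefers. Weak regret counts the rounds in which the best arm is not presented. Ma et al. [7] turn a regret minimization (RM) algorithm into a best arm identification (BAI) algorithm by eliminating arms. Their sample complexity bound contains the realized regret, while their regret bound holds only in expectation. They therefore single out the variance of the regret. They propose a heuristic meant to reduce it at no cost to their guarantee on the mean, and leave its analysis open. This suggests the following question:

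*How small can the expected weak regret be, if its variance or its tail must also be controlled?*

We answer this question asymptotically when the two best arms are nearly tied. Exploration is free once the best arm is known, because that arm can serve as the opponent. But two leaders with gap $\varepsilon$ take about $\varepsilon^{-2}$ duels to separate, and until then every look at a third arm risks regret. The learner must keep looking, since it may have misjudged that arm. A tail guarantee dictates how often it looks, and its uncertainty about the leaders sets the price of each look.

Table 1 gives the results in the simplest case. The published bounds that we know are all polynomial in $1/\varepsilon$ on these instances. This includes the worst-case optimal rate $O(N/\Delta^{*2})$ for $N$ arms and Condorcet gap $\Delta^*$ [10, 13].

**Table 1:** Optimal expected regret of algorithms that never stop, as $\varepsilon\to0$ at a balanced tie (Section 2). Here $H=\sum_{i\ge3}1/\mathrm{kl}(p_{1i},1/2)$ and $Z$ is standard normal.

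| Bounded in terms of $N$ and $\Delta^*$ | Optimal expected regret |
|---|---|
| mean | $\sim H\log(1/\varepsilon)$ |
| mean and variance | $\sim 2H\log(1/\varepsilon)$ |
| $q$-th moment, $q\ge1$ | $\sim qH\log(1/\varepsilon)$ |
| $\mathbb E\exp(qR^\gamma)$, $0<\gamma<1$ | $\sim\frac q2 H\,\mathbb E\lvert Z\rvert^{2\gamma}(2\varepsilon)^{-2\gamma}$ |
| an exponential tail | $\Theta(\varepsilon^{-2})$ |

## 2 PROBLEM FORMULATION

There are $N\ge3$ arms, and arm $i$ beats arm $j$ with probability $p_{ij}=1-p_{ji}\in(0,1)$. An *instance* has a Condorcet winner $a^*$. Its Condorcet gap and global gap are
$$\Delta^*=\min_{j\ne a^*}(p_{a^*j}-\tfrac12)>0,\qquad \Delta=\min_{i\ne j}|p_{ij}-\tfrac12|.$$
It is *totally ordered* if the relation $p_{ij}>1/2$ is a strict total order, as in [7].

**The learning procedure.** In each round the learner picks two arms, possibly at random, and observes an independent duel. It may stop at a time $\tau\le\infty$ and name an arm.

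**Objective 1: RM.** The weak regret $R$ is the number of rounds played in which neither arm is $a^*$.

**Objective 2: BAI.** An algorithm is *$\delta$-correct* if, on every totally ordered instance, it stops and names a wrong arm with probability at most $\delta$. An algorithm that never stops is $0$-correct.

**Definition 2.1 (Stability).** A *profile* with exponent $\gamma$ is one of the functions
$$g(x)=q\log(1+x)\quad(q\ge1,\ \gamma=0),\qquad g(x)=qx^\gamma\quad(q>0,\ 0<\gamma<1).$$
An algorithm is *$g$-stable* if, for every $\eta>0$, $\mathbb E\,e^{g(R)}$ is bounded over the totally ordered instances with $\Delta^*\ge\eta$.

Thus $g=\log(1+x)$ asks for some bound on the mean in terms of $N$ and $\Delta^*$, and $g=2\log(1+x)$ also asks for one on the variance.

**Definition 2.2 (Ties).** A *tie* is a matrix $P$ with $p_{12}=1/2$ and $p_{ij}>1/2$ for all other $i<j$. It is *balanced* if $p_{1i}=p_{2i}\ge p_{ji}$ for all $i\ge3$ and all $j$.

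Let $\varepsilon_0$ be the least gap of a pair other than $\{1,2\}$. Obtain $P_\varepsilon$ by setting $p_{12}=1/2+\varepsilon$. For $0<|\varepsilon|<\varepsilon_0$, this is a totally ordered instance with $\Delta^*=|\varepsilon|$. For $\varepsilon>0$, put
$$\bar R(\varepsilon)=\tfrac12\big(\mathbb E_{P_\varepsilon}R+\mathbb E_{P_{-\varepsilon}}R\big),\qquad h=\frac1{4\varepsilon^2}.$$

**Hardness quantities.** Let $d(p)=\mathrm{kl}(p,1/2)$ for $p>1/2$ and $d(p)=0$ otherwise, and write $d_{ji}=d(p_{ji})$. For $x,y\ge0$ and $i\ge3$, define
$$C_i(x,y)=\min\Big\{\frac y{d_{1i}},\ \frac x{d_{2i}},\ \min_{3\le j<i}\frac{x+y}{d_{ji}}\Big\},\qquad C=\sum_{i\ge3}C_i .$$
If arms 1 and 2 are the winner with probabilities $x$ and $y$, then $C_i$ is the least regret per unit of evidence against arm $i$. It is concave, nondecreasing and homogeneous of degree one.

With $\varphi$ the standard normal density, put $\psi_0=\varphi$ and
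$$\psi_\gamma(z)=\int_0^\infty2\gamma\,\theta^{2\gamma-1}\varphi(z-\theta)\,d\theta\qquad(\gamma>0).$$
Our constant is
$$K_\gamma(P)=\frac12\int_{\mathbb R}C\big(\psi_\gamma(z),\psi_\gamma(-z)\big)\,dz .$$
It is finite and positive, because $C(x,y)$ is comparable to $\min(x,y)$ and $\int\min(\psi_\gamma(z),\psi_\gamma(-z))\,dz=\mathbb E|Z|^{2\gamma}$. We have $K_0=C(1,1)/2$. At a balanced tie, $K_\gamma=\frac12H\,\mathbb E|Z|^{2\gamma}$.

## 3 PROPOSED APPROACH

We state the lower bound, then an algorithm that attains it, and then the consequences for variance control. All proofs are in Appendix A.

### 3.1 Stability has a price

**Theorem 3.1.** *Fix a profile $g$, a tie $P$ and $\xi>0$. There is $\delta_0>0$ such that every $g$-stable, $\delta_0$-correct algorithm satisfies*
$$\limsup_{\varepsilon\downarrow0}\frac{\bar R(\varepsilon)}{g(h)}\ge K_\gamma(P)-\xi .$$
*For an algorithm that never stops, the bound thus holds with $\xi=0$. If $\gamma=0$ or $P$ is balanced, $\limsup$ can be replaced by $\liminf$.*

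The proof has three steps.

1. Stability forces the learner to hold about $g(t)$ units of evidence against every arm $i\ge3$ by round $t$.
2. The posterior price of this evidence is a supermartingale, so collecting it early cannot help.
3. A prior spread over many scales of $\varepsilon$ accounts for the learner not knowing the size of the gap. This produces $\psi_\gamma$.

### 3.2 An algorithm that pays exactly this price

Let $n_{ij}$ be the number of duels between $i$ and $j$ so far. Let $S_{ij}(m)$ be the wins minus the losses of $i$ in the first $m$ of them. The confidence radius of [7] corresponds to the boundary
$$b_\delta(m)=\sqrt{2m\log(8Nm^2/\delta)}.$$
Say that $i$ *leads* $j$ if $n_{ij}\ge1$ and $S_{ij}(n_{ij})>b_1(n_{ij})$. Define
$$\beta=\frac{1+\gamma}2,\quad f=g+\frac g{\log(e+g)},\quad n_k=\max\{n\in\mathbb Z_{\ge0}:f(n)\le k^2\},\quad m_k=n_{k-1}-n_{\lfloor\sqrt k\rfloor}.$$

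A *sweep* duels every pair once. After $s$ sweeps, put
$$\hat p_{ij}=\frac{1+\text{wins of $i$ over $j$ in sweeps}}{s+2}.$$
The *favorites* $a,a'$ are the two arms with the largest $\min_{j\ne i}\hat p_{ij}$. Equal values are resolved arbitrarily throughout.

In epoch $k$, let $z=S_{aa'}(m_k)/\sqrt{m_k}$ if $n_{aa'}\ge m_k\ge1$, and $z=0$ otherwise. Put $\omega_a=\psi_\gamma(-z)$, $\omega_{a'}=\psi_\gamma(z)$, and $\omega_j=\omega_a+\omega_{a'}$ for the other arms. The *opponent* of arm $i$ is a minimizer over $j\ne i$ of
$$\frac{(1+js^{-1/4})\,\omega_j}{d(\hat p_{ji})},\tag{1}$$
where division by zero gives $+\infty$. The first factor only serves to make a consistent choice among equally good opponents.

**Algorithm 1 (Scheduled Rechecking).** Start with $s=c=n=0$, $k=1$ and all $L_i=0$. Repeatedly perform the first step that applies.

1. **Tour.** If an arm leads all others, duel it once against each of them.
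2. **Sweep.** If $s<(c+1)^\beta$, or if one favorite leads the other, perform a sweep and increment $s$.
3. **Check.** If a non-favorite $i$ has $L_i<k^2$, duel it against its opponent $j$ and increment $c$. With $u=\max(\hat p_{ji},1/2)$, add $\log(2u)$ to $L_i$ if $j$ wins, and $\log(2-2u)$ otherwise.
4. **Main duel.** If $n<n_k$, duel the favorites and increment $n$.
5. **Advance.** Increment $k$.

Given $\delta\in(0,1)$, stop and name $i$ as soon as $n_{ij}\ge1$ and $S_{ij}(n_{ij})>b_\delta(n_{ij})$ for all $j\ne i$. Given $\delta=0$, never stop.

**Theorem 3.2.** *For every profile $g$ and every $\delta\in[0,1)$, Algorithm 1 has the following properties.*

- ***Stability.*** *For each $\eta>0$, $\mathbb Ee^{g(R)}$ is bounded over all instances with $\Delta^*\ge\eta$, totally ordered or not.*
- ***Identification.*** *It is $\delta$-correct. For $\delta>0$,*
$$\mathbb E\tau\le O\Big(\frac N{\Delta^{*2}}\log\frac N{\Delta^*\delta}\Big)+A(N,\Delta^*,g),$$
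*where the last term is finite and does not depend on $\delta$.*
- ***Optimal regret near ties.*** *For every tie $P$, $\ \limsup_{\varepsilon\downarrow0}\bar R(\varepsilon)/g(h)\le K_\gamma(P)$.*

**Remark 1.** The first term of the identification bound is the one in [7]. We do not claim that the additive term, or the worst-case dependence of the regret on $N$, is optimal.

### 3.3 Consequences for variance control

An algorithm that pays for only $q$ moments has large higher moments on instances whose winner is well separated. The next theorem gives the exact exponent and assumes no stability.

**Theorem 3.3.** *Let $1\le q<r$. Suppose that an algorithm never stops and has $\bar R(\varepsilon)\le(qK_0(P)+o(1))\log\varepsilon^{-2}$ at some tie $P$. For each $\xi>0$ there is $\eta>0$ such that, for every small enough $\Delta>0$, some totally ordered instance with Condorcet gap $\eta$ and global gap $\Delta$ has*
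$$\mathbb ER^r\ge\Delta^{-2(r-q-\xi)}.$$
*Conversely, on all instances with $\Delta^*\ge\eta$ and $\Delta>0$, Algorithm 1 with $g=q\log(1+x)$ has*
$$\mathbb ER^r\le A(N,\eta,q,r)\,\big(\Delta^{-1}\log\Delta^{-1}\big)^{2(r-q)}.$$

Exponential tails make the regret as large as the time scale on which the leaders separate.

**Proposition 3.4.** *Suppose that an algorithm never stops. Suppose also that for each $\eta>0$ there are $A,\lambda>0$ with $\mathbb P[R\ge x]\le Ae^{-\lambda x}$ for all $x\ge0$, on all totally ordered instances with $\Delta^*\ge\eta$. Then $\bar R(\varepsilon)=\Omega(\varepsilon^{-2})$ at every tie. Some such algorithm has $\bar R(\varepsilon)=O(\varepsilon^{-2})$.*

Finally, call an algorithm a *pairwise elimination algorithm* if it duels distinct surviving arms, removes $j$ as soon as $S_{ij}(n_{ij})$ reaches $b_\delta(n_{ij})$, and stops when one arm survives. This covers the reduction of [7] with any subroutine, including WSW-PE and its variance-control variant WSW-PE-EXP.

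**Proposition 3.5.** *Fix $N\ge3$ and $\delta\in(0,1)$. There are totally ordered instances with fixed $\Delta^*$ and $\Delta\to0$ on which every pairwise elimination algorithm has $\mathbb ER=\Omega(\Delta^{-2})$ and $\operatorname{Var}R=\Omega(\Delta^{-4})$. On every totally ordered instance, such an algorithm has $\operatorname{Var}R=O(\Delta^{-4}\log^2\Delta^{-1})$.*

**Remark 2.** No selection rule can therefore improve the worst-case power of $\Delta$ in the variance of that reduction. This does not contradict the regret bound of [7], which depends on $\Delta$.

## 4 EXAMPLE

We report no experiments, but the constants are easy to evaluate. Take three arms with $p_{13}=p_{23}=0.8$, so that $H\approx5.19$. To first order, the optimal regret is

- $5.19\log(1/\varepsilon)$ under a bound on the mean;
- $10.38\log(1/\varepsilon)$ under a bound on the mean and variance;
- $1.03/\varepsilon$ under a bound on $\mathbb Ee^{\sqrt R}$.

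## 5 RELATED WORK

**Weak regret and identification.** Chen and Frazier [2] and Peköz et al. [9] obtain bounded expected weak regret. Saad et al. [10] prove upper and lower bounds for gap-weighted weak regret. Wang and Ding [13] note that these give the worst-case binary rate $\Theta(N/\Delta^{*2})$, with hard instances on which all gaps of the winner are equal. They also remove the $\log N$ factors of [7], and show that their own weak-regret policy has unbounded mean at fixed $\Delta^*$ when two nonwinners nearly tie. That example is the closest precedent for Proposition 3.5. Saad et al. [11] study identification alone. To our knowledge, none of these works gives a trade-off between the mean and the higher moments of weak regret.

**Regret tails in ordinary bandits.** Fan and Glynn [3] show that asymptotically optimal algorithms have heavy regret tails, and that proportionally more exploration buys a better polynomial tail; see also [8]. The factor $q$ in our results is the analogue of their phenomenon. Simchi-Levi et al. [12] determine the orders of the trade-off between mean and tail as functions of the horizon. Our problem has no horizon, and the cost of exploration changes as the learner separates the leaders. The constant $K_\gamma$ measures this effect. A logarithm of the smallest gap also appears in bounded-regret results for bandits with a known optimal mean [1].

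**Techniques.** Lemma A.1 uses the change of measure of Lai and Robbins [6], applied to tails as in [3]. Choosing an opponent by regret per unit of information, with forced exploration of all pairs, follows Komiyama et al. [5]. The statistic $L_i$ is a standard betting supermartingale, controlled by Ville's inequality [4]. Truncating a scale-invariant prior is a classical device in minimax theory.

## 6 CONCLUSION

Near a tie between two leaders, the required moment fixes the optimal expected weak regret to first order. In particular, a variance bound costs a factor of two. One algorithm per profile attains this price and still identifies the winner, by rechecking arms on a schedule instead of eliminating them. Our constants are asymptotic with $N$ and the other gaps fixed. Bounds uniform in these parameters, and the constant for exponential tails, remain open.

## A ANALYSIS

Draw in advance the learner's random seed and an i.i.d. outcome sequence for each pair. Then $S_{ij}(m)$ is defined for every $m$. We use two consequences of Hoeffding's inequality, for $\delta\in(0,1]$.

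If $p_{ij}\le1/2$, then
$$\sum_{m\ge1}\mathbb P[S_{ij}(m)\ge b_\delta(m)]\le\sum_{m\ge1}\frac\delta{8Nm^2}\le\frac\delta{4N}.\tag{2}$$

If $p_{ij}=1/2+x$ with $x>0$, let $\sigma_{ij}(\delta)=\sigma_{ji}(\delta)$ be the least $m\ge1$ such that $S_{ij}(m')>b_\delta(m')$ for all $m'\ge m$. For an absolute constant $A_0$ and all integers $m\ge A_0x^{-2}\log(N/(x\delta))$, we have $b_\delta(m)\le xm$. For such $m$,
$$\mathbb P[\sigma_{ij}(\delta)>m]\le\sum_{m'\ge m}e^{-x^2m'/2}\le4x^{-2}e^{-x^2m/2}.\tag{3}$$

For a tie $P$, let $d_{\min}=\min\{d_{ji}:i\ge3,\ j<i\}$.

### A.1 Proof of Theorem 3.1

Fix $\kappa\in(0,1)$. Choose $\eta\in(0,\varepsilon_0)$ such that
$$\mathrm{kl}(p_{ji},\tfrac12-\eta)\le(1+\kappa)d_{ji}\qquad\text{for all } i\ge3,\ j<i.$$
For $i\ge3$ and $0<|\varepsilon|<\eta$, obtain $Q^i_\varepsilon$ from $P_\varepsilon$ by setting $p_{ij}=1/2+\eta$ for all $j<i$. This moves arm $i$ to the top and preserves the order of the others. So $Q^i_\varepsilon$ is totally ordered, with $\Delta^*=\eta$ and $\Delta=|\varepsilon|$.

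Let $J_i(t)$ be a weighted count of the duels of arm $i$ in the first $t\wedge\tau$ rounds. A duel against $j<i$ has weight $d_{ji}$, and any other duel of $i$ has weight $\kappa d_{\min}$.

**Lemma A.1.** *There is $B=B(P,\kappa)$ such that, for every algorithm, $i\ge3$, $0<|\varepsilon|<\eta$, $t\ge1$ and $y>0$,*
$$P_\varepsilon[J_i(t)<y,\ \tau>t]\le e^{(1+2\kappa)y}\,Q^i_\varepsilon[R\ge t-By]+B/y .$$

*Proof.* Call the event on the left $E$. On $E$, arm $i$ appears in at most $y/(\kappa d_{\min})$ of the first $t$ rounds. So $R\ge t-y/(\kappa d_{\min})$ on $E$ when $i$ is the winner.

The log-likelihood ratio of $P_\varepsilon$ to $Q^i_\varepsilon$ after $t$ rounds is
$$\sum_{j<i}n_{ij}\,\mathrm{kl}(p_{ji},\tfrac12-\eta)+M_t\le(1+\kappa)J_i(t)+M_t .$$
Here $M$ is a $P_\varepsilon$-martingale. It moves only in duels of $i$ against some $j<i$, and its increments are bounded in terms of $P$ and $\eta$.

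Stop $M$ after $\lfloor y/d_{\min}\rfloor$ such duels. The stopped martingale has variance $O(y)$ and equals $M_t$ on $E$. Chebyshev's inequality gives $P_\varepsilon[E,\ M_t>\kappa y]\le B/y$ for a suitable $B\ge1/(\kappa d_{\min})$. On the rest of $E$, the likelihood ratio is at most $e^{(1+2\kappa)y}$. ∎

Now draw $\varepsilon$ from a symmetric prior $\mu$ supported in $\{0<|\varepsilon|<\eta\}$. Let $\tilde\pi_t$ be the posterior probability of $\varepsilon>0$ given the first $t$ outcomes of the pair $\{1,2\}$. Put $V_\mu(t)=\mathbb E\,C(\tilde\pi_t,1-\tilde\pi_t)$.

**Lemma A.2.** *Take times $t_1,\dots,t_M$ and levels $0=y_0\le y_1\le\dots\le y_M$. Suppose that a $\delta$-correct algorithm has $P_\varepsilon[J_i(t_l)<y_l,\ \tau>t_l]\le\alpha$ for all $i\ge3$, all $l$, and all $\varepsilon$ in the support of $\mu$. Then*
$$(1+\kappa)\int\bar R(|\varepsilon|)\,d\mu\ \ge\ \sum_{l=1}^M(y_l-y_{l-1})V_\mu(t_l)-\frac{N(\alpha+\delta)}{d_{\min}}\,y_M .$$

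*Proof.* Let $\mathcal F_t$ be generated by the seed and the first $t\wedge\tau$ rounds. Put $\pi_t=\mathbb P[\varepsilon>0\mid\mathcal F_t]$ and $G_i(t)=C_i(\pi_t,1-\pi_t)$. By concavity, $G_i$ is a supermartingale. Also $0\le G_i(t)\le\min(\pi_t,1-\pi_t)/d_{\min}$.

Let $r_t$ be the regret of round $t$, with $r_t=0$ after stopping. We claim that
$$(1+\kappa)\,\mathbb E[r_t\mid\mathcal F_{t-1}]\ge\sum_{i\ge3}G_i(t-1)\big(J_i(t)-J_i(t-1)\big).\tag{4}$$
For $i\ge3$, a duel $\{1,i\}$ costs $1-\pi_{t-1}\ge G_i(t-1)d_{1i}$, and a duel $\{2,i\}$ is symmetric. A duel $\{j,i\}$ with $3\le j<i$ costs $1$, and its two terms on the right are at most $1$ and $\kappa$. A self-duel of $i\ge3$ costs $1$ and contributes at most $\kappa$. In all other cases the right side is zero. This proves (4).

Split $J_i$ into the nondecreasing layers $J_i^l=\min(J_i,y_l)-\min(J_i,y_{l-1})$. Their increments in round $t$ are $\mathcal F_{t-1}$-measurable, and sum to at most the increment of $J_i$. In layer $l$, keep only the rounds $t\le t_l$, and use $G_i(t-1)\ge\mathbb E[G_i(t_l)\mid\mathcal F_{t-1}]$. Summing (4) gives
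$$(1+\kappa)\mathbb ER\ge\sum_{i,l}\mathbb E\big[G_i(t_l)J_i^l(t_l)\big]\ge\sum_{i,l}(y_l-y_{l-1})\,\mathbb E\big[G_i(t_l)\mathbf 1\{J_i(t_l)\ge y_l\}\big].$$

On $\{\tau\le t_l\}$, the named arm is wrong with conditional probability at least $\min(\pi_{t_l},1-\pi_{t_l})$. Hence $\mathbb E[G_i(t_l)\mathbf 1\{\tau\le t_l\}]\le\delta/d_{\min}$. Removing the indicator in the last display therefore changes each expectation by at most $(\alpha+\delta)/d_{\min}$.

Finally, $\mathcal F_t$ is determined by the first $t$ outcomes of $\{1,2\}$, the seed and the other outcome sequences. The last two are independent of $\varepsilon$ and of the $\{1,2\}$ sequence. So $\pi_t=\mathbb E[\tilde\pi_t\mid\mathcal F_t]$, and Jensen's inequality gives $\sum_i\mathbb EG_i(t)\ge V_\mu(t)$. ∎

**Lemma A.3.** *Let $U$ have a law $\nu$ with compact support in $(0,\infty)$. Let $\mu$ be the law of $\pm\lambda U/2$, with an independent fair sign. If $\lambda\to0$, $t\to\infty$ and $\lambda\sqrt t\to v\in[0,\infty)$, then*
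$$\liminf V_\mu(t)\ge\frac12\int C\big(\chi(z),\chi(-z)\big)\,dz,\qquad\chi(z)=\int\varphi(z-uv)\,\nu(du).$$

*Proof.* Put $z=S_{12}(t)/\sqrt t$. Relative to a fair coin, the likelihood of $\varepsilon=\pm\lambda u/2$ is
$$\ell_\pm(u,z)=(1-\lambda^2u^2)^{t/2}\Big(\frac{1+\lambda u}{1-\lambda u}\Big)^{\pm z\sqrt t/2}\longrightarrow\frac{\varphi(z\mp uv)}{\varphi(z)},$$
uniformly for bounded $u$ and $z$. By homogeneity, $V_\mu(t)$ is the fair-coin expectation of $\frac12C(\int\ell_+d\nu,\int\ell_-d\nu)$. Restrict this nonnegative expectation to $|z|\le z_1$, apply the central limit theorem, and let $z_1\to\infty$. ∎

*Proof of Theorem 3.1.* Take $y_l=g(t_l)/(1+3\kappa)$ for $l\ge1$. Stability and Markov's inequality give $Q^i_\varepsilon[R\ge x]\le Ae^{-g(x)}$, uniformly in $\varepsilon$. Also $g(t-Bg(t))\sim g(t)$. By Lemma A.1, we may therefore take $\alpha=o(1)$ in Lemma A.2 whenever all $t_l\to\infty$.

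**The case $\gamma=0$.** Take $U=1$, $\lambda=2\varepsilon$, $M=1$ and $t_1=\lfloor h/\log h\rfloor$. Then $v=0$, so $V_\mu(t_1)\ge K_0-o(1)$. Since $g(t_1)\sim g(h)$, Lemma A.2 gives
$$(1+\kappa)(1+3\kappa)\liminf\frac{\bar R(\varepsilon)}{g(h)}\ge K_0-\frac{N\delta}{d_{\min}}.$$
Take $\kappa$ and $\delta_0$ small.

**The case $\gamma>0$, $P$ balanced.** Take $U=1$, $\lambda=2\varepsilon$ and $t_l=\lceil v_l^2h\rceil$, for a fixed grid $0=v_0<v_1<\dots<v_M$. Here $C(x,y)=H\min(x,y)$, so $V_\mu(t_l)\ge H\,\mathbb P[Z>v_l]-o(1)$. Thus
$$(1+\kappa)(1+3\kappa)\liminf\frac{\bar R(\varepsilon)}{g(h)}\ge H\sum_l(v_l^{2\gamma}-v_{l-1}^{2\gamma})\,\mathbb P[Z>v_l]-\frac{N\delta v_M^{2\gamma}}{d_{\min}}.$$
On a long and fine grid, the sum approaches $\int_0^\infty\mathbb P[Z>v]\,d(v^{2\gamma})=\frac12\mathbb E|Z|^{2\gamma}$. Choose $\kappa$ and the grid, and then $\delta_0$.

**The case $\gamma>0$, $P$ arbitrary.** Let $K'=\limsup\bar R(\varepsilon)/g(h)$, which we may assume finite. Fix $D,\rho>1$ and an integer $M\ge1$. Let $\nu$ have density $u^{2\gamma-1}/\Lambda$ on $[1,D^2\rho^M]$, where $\Lambda$ normalizes it. As $\lambda\to0$,
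$$\int\bar R(|\varepsilon|)\,d\mu\le(K'+o(1))\,q\lambda^{-2\gamma}\,\frac{\log(D^2\rho^M)}\Lambda .$$

Put $v_l=\rho^{l-M}/D$ and $t_l=\lceil v_l^2/\lambda^2\rceil$ for $1\le l\le M$. Define $\psi^D$ and $K^D$ like $\psi_\gamma$ and $K_\gamma$, but with $\theta$ restricted to $[1/D,D]$. By monotone convergence, $K^D\uparrow K_\gamma$ as $D\to\infty$.

As $u$ runs over the support of $\nu$, the variable $\theta=uv_l$ covers $[1/D,D]$. So the function $\chi$ of Lemma A.3 is at least $\psi^D/(2\gamma\Lambda v_l^{2\gamma})$. Consequently,
$$V_\mu(t_l)\ge\frac{K^D}{2\gamma\Lambda v_l^{2\gamma}}-o(1).$$
The levels satisfy
$$y_l-y_{l-1}\ge(1-o(1))\,\frac{q\lambda^{-2\gamma}v_l^{2\gamma}(1-\rho^{-2\gamma})}{1+3\kappa}.$$
Since $v_M\le1$, Lemma A.2 yields
$$(1+\kappa)(1+3\kappa)K'\,(2\log D+M\log\rho)\ge MK^D\,\frac{1-\rho^{-2\gamma}}{2\gamma}-\frac{N\delta\Lambda}{d_{\min}}.$$
Now $(1-\rho^{-2\gamma})/(2\gamma\log\rho)\to1$ as $\rho\downarrow1$. Choose $\kappa$ small, $D$ large and $\rho$ near $1$. Then choose $M$ large, and finally $\delta_0$ small. This gives $K'\ge K_\gamma-\xi$. ∎

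### A.2 Proof of Theorem 3.2: stability and identification

Stopping only truncates the run, so it suffices to bound the regret of the run that never stops.

Let $\sigma=\max_{j\ne a^*}\sigma_{a^*j}(1)$. By (3), $\sigma$ has an exponential tail, uniformly over $\Delta^*\ge\eta$. Once $s\ge\sigma$, the winner leads every arm forever, and only its tours are played. Hence $s\le\sigma$ always. A check requires $(c+1)^\beta\le s$, so $c\le\sigma^{1/\beta}$. The tours of an arm $i\ne a^*$ start at distinct values of $n_{ia^*}$, all below $\sigma$. Sweeps, checks and tours of nonwinners thus take at most
$$Y=2N^2\sigma^{1/\beta}$$
rounds in total. If $X$ is the number of main duels that omit $a^*$, then $R\le X+Y$.

A check of $a^*$ against $j$ multiplies $e^{L_{a^*}}$ by a factor with conditional mean
$$1+(2u-1)(2p_{ja^*}-1)\le1.$$
So $e^{L_{a^*}}$ is a nonnegative supermartingale started at $1$. By Ville's inequality, $L_{a^*}$ ever reaches $y$ with probability at most $e^{-y}$. If the $n$-th main duel omits $a^*$, then at that moment $L_{a^*}\ge k^2\ge f(n)$. Therefore, on every instance,
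$$\mathbb P[X\ge x]\le e^{-f(x)},\qquad\mathbb EX\le\sum_{x\ge1}e^{-f(x)}<\infty.\tag{5}$$

**Stability.** Choose $\zeta\in(0,1)$ with $\beta(1-\zeta)>\gamma$. Then
$$\mathbb P[Y\ge x^{1-\zeta}]\le A\exp\big(-x^{\beta(1-\zeta)}/A\big)=O(e^{-f(x)}),$$
with constants depending only on $N,\eta,g$. For $x'=x+x^{1-\zeta}$, this and (5) give $\mathbb P[R\ge x']=O(e^{-f(x)})$.

By concavity, $g(x')\le(1+x^{-\zeta})g(x)$. So, for large $x$,
$$f(x)-g(x')\ge g(x)\Big(\frac1{\log(e+g(x))}-x^{-\zeta}\Big)\ge\sqrt{g(x')}.$$
Thus $\mathbb P[g(R)\ge y]=O(e^{-y-\sqrt y})$, which bounds $\mathbb Ee^{g(R)}$.

**Identification.** Naming $i\ne a^*$ requires $S_{ia^*}(m)>b_\delta(m)$ for some $m$. By (2), the error probability is at most $\delta/4$.

A main duel is played only when neither favorite leads the other. So at most $N\sigma$ main duels involve $a^*$. The algorithm has stopped by the time $a^*$ completes $\sigma_\delta=\max_j\sigma_{a^*j}(\delta)\ge\sigma$ tours. Hence $\tau\le X+Y+2N\sigma_\delta$. By (3) and a union bound, $\mathbb E\sigma_\delta=O(\Delta^{*-2}\log(N/(\Delta^*\delta)))$. ∎

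### A.3 Proof of Theorem 3.2: regret near a tie

Fix a tie $P$ and $\kappa\in(0,1)$. We work under $P_{\pm\varepsilon}$ with $0<\varepsilon\le\varepsilon_0/6$. Constants may depend on $P,g,\kappa$, but not on $\varepsilon$.

Since $f\sim g$, we have $g(n_k)\sim k^2$. For both kinds of profile, this implies $n_{\lfloor\sqrt k\rfloor}=o(n_{k-1})$. Hence
$$g(m_k)\sim k^2.\tag{6}$$
In particular, there is a constant $k_0$ with $m_k\ge k$ for all $k>k_0$.

**Step 1: the estimates become accurate.** Call the estimates *accurate* if $s\ge s_0$, $|\hat p_{12}-1/2|\le\varepsilon_0/3$, and $|\hat p_{ij}-p_{ij}|\le s^{-1/3}$ for all other pairs. For a large enough constant $s_0$, accuracy has four consequences.

- (a) The favorites are arms 1 and 2. Rule (1) is unchanged by exchanging $a$ and $a'$, so we take $a=1$.
- (b) The opponent $j$ of an arm $i\ge3$ satisfies $j<i$ and $\omega_j/d_{ji}\le(1+\kappa)C_i(\psi_\gamma(z),\psi_\gamma(-z))$.
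- (c) If $\gamma=0$, this opponent is the least index $j_i$ minimizing $\omega_j/d_{ji}$, which does not depend on $z$. Indeed, the perturbation $s^{-1/4}$ in (1) dominates the estimation error $O(s^{-1/3})$.
- (d) A check of $i$ against $j<i$ changes $L_i$ by a bounded amount, with conditional mean $d_{ji}-\mathrm{kl}(p_{ji},\hat p_{ji})\ge d_{ji}/(1+\kappa)$.

Let $T$ be the least positive integer such that all estimates computed with $s\ge T$ are accurate, and $T\ge\sigma_{1i}(1),\sigma_{2i}(1)$ for all $i\ge3$. By Azuma's inequality, sweep $s$ is performed and leaves inaccurate estimates with probability at most $A\exp(-s^{1/3}/A)$. Together with (3), this shows that every moment of $T$ is $O(1)$.

Call a check *early* if it is made while $s<T$. Every inaccurate check is early. Since $\beta\ge1/2$, there are at most $T^2$ early checks. Each changes its $L_i$ by at most $T$ in absolute value, because $1-u\ge1/(s+2)$. Their absolute changes therefore sum to at most $T^3$.

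**Step 2: late epochs are regular.** Call epoch $k$ *regular* if $k>k_0$ and at least $m_k$ main duels between arms 1 and 2 have been played when it starts.

At any main duel or advance in epoch $k$, some $L_i$ is at least $k^2$. A check adds at most $\log2$, so $c\ge k^2$, and thus $s\ge(c+1)^\beta>k$. Hence, in epochs $k\ge T$, main duels and advances occur only with $s>T$. In particular, all main duels after the first $n_T$ are between arms 1 and 2.

Put $k_1=T^2+k_0$. Every epoch $k>k_1$ that is reached has three properties:

- it is regular, since $n_{k-1}-n_T\ge m_k$;
- it contains no early check;
- it starts with $L_i\ge(k-1)^2$ for all $i\ge3$.

Moreover, every epoch starts with $L_i\ge-T^3$ for all $i\ge3$. Either all checks so far were early, or the preceding advance occurred with $i$ a non-favorite.

Throughout epoch $k$ we have $L_i\le k^2+\log2$. So, up to any moment, the increments of $L_i$ over the accurate checks of epoch $k$ sum to at most
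$$2k\quad\text{if }k>k_1,\qquad k^2+1+2T^3\quad\text{in every case}.\tag{7}$$

Let $W_k$ be nonnegative, uniformly bounded weights. Suppose that $W_k$ is determined at the start of epoch $k$, and is zero if that epoch is not reached. We claim that, for each $i\ge3$,
$$\mathbb E\sum_kW_k\sum_{\substack{\text{accurate checks of }i\\\text{in epoch }k}}d_{ji}\ \le\ (1+\kappa)\sum_k2k\,\mathbb EW_k+O(1),\tag{8}$$
where $j$ is the opponent in the check.

To see this, truncate the run at a fixed round. The weight, the opponent and the accuracy of a check are all determined before its outcome. By (d), we may replace $d_{ji}$ by $1+\kappa$ times the increment of $L_i$ inside the expectation. Now apply (7). The epochs $k\le k_1$ contribute $O(\mathbb E[k_1(k_1^2+1+2T^3)])=O(1)$. Monotone convergence on the left of (8) removes the truncation.

**Step 3: only accurate checks matter.** Put
$$\Gamma=\sum_k2k\,\mathbb P[\text{epoch }k\text{ is reached}],\qquad x_0=\varepsilon^{-2}\log^2(1/\varepsilon).$$
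Fewer than $\sigma_{12}(1)$ main duels are between arms 1 and 2. So reaching an epoch $k>k_1$ requires $\sigma_{12}(1)>m_k$, and
$$\Gamma\le O(1)+\sum_k2k\,\mathbb P[\sigma_{12}(1)>m_k]\le(1+o(1))\,g(x_0).\tag{9}$$
For the last inequality, (6) handles the terms with $m_k\le x_0$. By (3), for small $\varepsilon$ the other terms sum to at most
$$8\varepsilon^{-2}e^{-\varepsilon^2x_0/4}\sum_kke^{-\varepsilon^2k/4}=o(1).$$

Taking $W_k=\mathbf 1\{\text{epoch }k\text{ is reached}\}$ in (8) shows that the expected total number of checks is $O(1+\Gamma)$.

When $s\ge T$, both favorites lead all arms $i\ge3$. If one also leads the other, a tour is played. So a sweep then requires $s<(c+1)^\beta$, and always $s\le T+(c+1)^\beta+1$. By Jensen's inequality and (9), the expected number of sweeps is $O(1+\Gamma^\beta)=o(g(h))$.

Three other sources each contribute $O(1)$ expected regret: tours of nonwinners by (2), main duels by (5), and inaccurate checks by Step 1. It remains to bound the regret of accurate checks.

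**Step 4: the case $\gamma=0$.** Here $g(x_0)\sim g(h)$. By (c), (8) and (9), under either sign the expected number of accurate checks of $i$ is at most $(1+\kappa+o(1))\,g(h)/d_{j_ii}$.

These checks incur regret under $P_\varepsilon$ exactly when $j_i\ne1$, and under $P_{-\varepsilon}$ exactly when $j_i\ne2$. By the choice of $j_i$,
$$\frac{\mathbf 1\{j_i\ne1\}+\mathbf 1\{j_i\ne2\}}{2d_{j_ii}}=\frac{C_i(1,1)}2 .$$
Sum over $i$ and let $\kappa\downarrow0$.

**Step 5: the case $\gamma>0$.** Write $\psi=\psi_\gamma$. Let $I_i(z)$ be the set of $j<i$ that satisfy the inequality in (b), and define
$$w_i^+(z)=\max_{j\in I_i(z)}\frac{\mathbf 1\{j\ne1\}}{d_{ji}},\qquad w_i^-(z)=\max_{j\in I_i(z)}\frac{\mathbf 1\{j\ne2\}}{d_{ji}}.$$
These functions are bounded and upper semicontinuous. The ratio
$$\frac{\psi(z)}{\psi(-z)}=\frac{\int_0^\infty\theta^{2\gamma-1}e^{\theta z-\theta^2/2}\,d\theta}{\int_0^\infty\theta^{2\gamma-1}e^{-\theta z-\theta^2/2}\,d\theta}\tag{10}$$
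increases strictly from $0$ to $\infty$. So there is $z_0$, independent of $\kappa$, such that $w_i^\pm(z)=0$ whenever $\pm z\ge z_0$.

For $k>k_0$, put $Z_k=S_{12}(m_k)/\sqrt{m_k}$. In a regular epoch, $Z_k$ is known at the start and is the value of $z$ in every accurate check. Apply (8) with $W_k=w_i^\pm(Z_k)$ in regular epochs, and $W_k=1/d_{\min}$ in the other epochs reached. The latter all have $k\le k_1$. Under $P_{\pm\varepsilon}$, the expected regret of the accurate checks of $i$ is therefore at most
$$(1+\kappa)\sum_{k>k_0}2k\,\mathbb E\,w_i^\pm(Z_k)+O(1).$$

Divide by $g(h)$, and write the sum as an integral over $v>0$ with $k=\lceil v\sqrt{g(h)}\rceil$. The mean of $Z_k$ is $\pm\theta_k$, where $\theta_k=\sqrt{m_k/h}$. For fixed $v$, (6) gives $\theta_k\to v^{1/\gamma}$, so $Z_k$ converges in law to $Z\pm v^{1/\gamma}$.

For small $\varepsilon$ and all $v\ge1$, (6) also gives $\theta_k\ge v^{1/\gamma}/2$. Hoeffding's inequality gives
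$$\mathbb E\,w_i^\pm(Z_k)\le d_{\min}^{-1}\exp\big(-(\theta_k-z_0)_+^2/2\big),$$
so the integrands have an integrable majorant. By the portmanteau theorem and the reverse Fatou lemma,
$$\limsup_{\varepsilon\downarrow0}\frac1{g(h)}\sum_{k>k_0}2k\,\mathbb E\,w_i^\pm(Z_k)\le\int_0^\infty2v\,\mathbb E\,w_i^\pm(Z\pm v^{1/\gamma})\,dv=\int_{\mathbb R}w_i^\pm(z)\,\psi(\pm z)\,dz .$$
Averaging over the two signs,
$$\limsup_{\varepsilon\downarrow0}\frac{\bar R(\varepsilon)}{g(h)}\le\frac{1+\kappa}2\sum_{i\ge3}\int\big(w_i^+(z)\psi(z)+w_i^-(z)\psi(-z)\big)\,dz .$$

Since (10) is strictly increasing, the three terms defining $C_i(\psi(z),\psi(-z))$ are distinct for all but finitely many $z$. At each such $z$, the integrand equals $C_i(\psi(z),\psi(-z))$ once $\kappa$ is small enough. It is dominated by the integrable function
$$d_{\min}^{-1}\big(\psi(z)\mathbf 1\{z<z_0\}+\psi(-z)\mathbf 1\{z>-z_0\}\big).$$
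Letting $\kappa\downarrow0$ gives the bound $K_\gamma(P)$. ∎

### A.4 Proof of Theorem 3.3

**Lower bound.** Choose $\kappa\in(0,1)$ with $q+\xi/2>(1+\kappa)(1+2\kappa)q$, and take $\eta$ as in Section A.1. Suppose that, along a sequence $\varepsilon\downarrow0$, all the instances $Q^i_{\pm\varepsilon}$ have $\mathbb ER^r<\varepsilon^{-2(r-q-\xi)}$. Put
$$t=\lfloor h/\log h\rfloor,\qquad y=\frac{q+\xi/2}{1+2\kappa}\log\varepsilon^{-2}.$$
Markov's inequality gives $Q^i_{\pm\varepsilon}[R\ge t-By]\le\varepsilon^{2(q+\xi)-o(1)}$. So the right side of Lemma A.1 is at most $\varepsilon^{\xi-o(1)}+B/y=o(1)$.

Apply Lemmas A.2 and A.3 with $U=1$, $M=1$ and $v=0$. They give $(1+\kappa)\bar R(\varepsilon)\ge(K_0-o(1))\,y$ along the sequence. This contradicts the hypothesis on $\bar R$.

**Upper bound.** In Section A.2, $\mathbb EY^r$ is bounded in terms of $N,\eta,r$. A main duel requires that neither arm lead the other, so $X\le\Sigma:=\sum_{i<j}\sigma_{ij}(1)$. Put $x_0=\Delta^{-2}\log^2\Delta^{-1}$. By (3), $\mathbb E[\Sigma^r\mathbf 1\{\Sigma>N^2x_0\}]=O(1)$. By (5),
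$$\mathbb EX^r\le\int_0^{N^2x_0}rx^{r-1}(1+x)^{-q}\,dx+O(1)=O(x_0^{r-q}).\qquad∎$$

### A.5 Proof of Proposition 3.4

Take $\kappa=1/4$, $t=\lfloor h\rfloor$ and $y=\zeta t$, where $\zeta>0$ satisfies $3\zeta/2<\lambda(1-B\zeta)$. The right side of Lemma A.1 then tends to zero. For the prior on $\pm\varepsilon$, Lemma A.3 with $v=1$ bounds $V_\mu(t)$ away from zero. Lemma A.2 gives $\bar R(\varepsilon)=\Omega(h)$.

For the upper bound, use a winner-stays tournament in the spirit of [2, 9]. In pass $k=1,2,\dots$, start from the previous champion, or from any arm when $k=1$. Each other arm challenges the current champion for $2^k$ duels, and the majority winner stays.

In pass $k$, the arm $a^*$ fails to win one of its matches with probability at most $N\exp(-2^{k+1}\Delta^{*2})$. If it wins all its matches from pass $k$ on, no regret occurs after pass $k$. Hence
$$\mathbb P[R>N2^{k+1}]\le N\sum_{l\ge k}\exp(-2^{l+1}\Delta^{*2}).$$
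For fixed $N$, this gives the required exponential tail and $\mathbb ER=O(\Delta^{*-2})$. ∎

### A.6 Proof of Proposition 3.5

A pair is dueled at most $\sigma_{ij}(\delta)$ times, so $R\le\sum_{i<j}\sigma_{ij}(\delta)$. The upper bound follows from (3).

For the lower bound, fix a tie $P$ and $\kappa=1/4$. We use the instances $Q^3_\varepsilon$, which have $\Delta^*=\eta$ and $\Delta=\varepsilon$.

Under $P_\varepsilon$, we have $J_3(t)\le\sum_{j\ne3}\sigma_{3j}(\delta)$, and the law of this sum does not depend on $\varepsilon$. Choose a constant $y\ge8B$ such that $P_\varepsilon[J_3(t)\ge y]\le1/8$ for all $t$.

Under the tie $P$ itself, (2) shows that arms 1 and 2 both survive forever with probability at least $1/2$. The laws of the first $t$ rounds under $P$ and $P_\varepsilon$ have divergence $O(t\varepsilon^2)$. Take $t=\lfloor\zeta\varepsilon^{-2}\rfloor$ for a small constant $\zeta>0$. Pinsker's inequality then gives $P_\varepsilon[\tau>t]\ge3/8$. So the left side of Lemma A.1 is at least $1/4$, and
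$$Q^3_\varepsilon[R\ge t-By]\ge\tfrac18e^{-3y/2}.$$
This proves $\mathbb ER=\Omega(\varepsilon^{-2})$.

Finally, fix an integer $m$ with $m>b_\delta(m)$. Under $Q^3_\varepsilon$, with probability at least $2^{-N^2m}$, the better arm wins the first $m$ outcomes of every pair. On this event no pair is dueled more than $m$ times, so $R\le N^2m$.

Thus the events $R\le N^2m$ and $R\ge t-By$ both have probability bounded away from zero. Hence $\operatorname{Var}R=\Omega(\varepsilon^{-4})$. ∎
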